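# Three Levels Suffice for Optimizing Weighted Average Download Time in Upload-Limited Peer-to-Peer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the delivery of one file from a server to $N$ heterogeneous peers, in the fluid model where constant upload bandwidths are the only bottleneck. Xie, van der Schaar and Wesel decomposed static peer-to-peer (P2P) networks with $K$ levels into strictly hierarchical networks of sub-peers with at most $K$ levels. This paper shows that three levels suffice when only the download times must be met, rates may vary over time, and finished peers count as part of the server. Download times achievable with any topology and any network code are achieved by such a three-level network without coding. For each finishing order, the achievable times are described exactly by linear inequalities with $N$ auxiliary variables. This paper then shows that the order of decreasing upload bandwidth dominates every other order. Hence, if the weights are equal or are ordered like the upload bandwidths, one linear program with $2N$ variables gives the minimum weighted average download time (WADT) over all orders and all codes. For arbitrary weights, this paper gives a polynomial-time approximation scheme.

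## I. Introduction

P2P file distribution lets a server of modest bandwidth reach many users, because the users pass on what they receive. A designer must decide who sends which data to whom, and who should finish first. These decisions interact. A peer that finishes late can relay data for the early peers, but supplying it with data consumes bandwidth that the early peers need.

Several objectives are well understood when uploads are the only bottleneck. Routing minimizes the largest download time [4], [5], and network coding does not raise the common throughput [6]. Routing also achieves the capacity region for layered streaming [7].

The average download time has been harder. It was studied by Mehyar [8] and by Ezovski, Tang and Andrew [9], who minimized the download times one after another. Chang et al. [10] showed that this sequential rule does not always minimize the average.

Xie, van der Schaar and Wesel [1] approached the WADT through the structure of the overlay. Their main theorem decomposes a static network with $K$ levels into a strictly hierarchical network of sub-peers with at most $K$ levels, where $K$ can be as large as $N$. It leads to a convex program with on the order of $KN$ variables. Their later paper [2] solves the static problem with network coding and gives a heuristic for time-varying rates.

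The closest exact result for time-varying rates is due to Wu, Hu, Li and Chou [3]. For a *given* finishing order, they describe the achievable download times by $N$ flows in a time-expanded graph, which uses on the order of $N^4$ variables. They achieve these times by linear network coding, and they give a routing scheme that is nearly optimal in experiments. As [2] records, the choice of the order is left open.

This paper works in the model of [3] and proves the following.

1. Every achievable vector of download times is achieved without coding by a strictly hierarchical network with at most three levels, where finished peers count as part of the server. For each order, the achievable vectors have an explicit description with $N$ auxiliary variables (Theorem 1).
2. A sorted vector of download times that is achievable in some order is achievable in the order of decreasing upload bandwidth (Theorem 2). This solves the ordering problem for the average download time, and more generally for weights ordered like the upload bandwidths.
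3. For arbitrary weights and fixed $\varepsilon>0$, the minimum WADT can be approximated within a factor $1+\varepsilon$ in polynomial time (Theorem 3).

Theorem 1 replaces the $K$ levels of [1] by a constant and covers time-varying, coded networks. Its setting differs from that of [1] in two further respects. First, it preserves download times rather than link rates, and it lets a sub-peer send the same data to several children. No constant bound is possible if link rates must be preserved, as a path through all the peers shows. Second, it assumes that download bandwidths are not binding, whereas [1] and [2] allow them to bind.

Two ingredients come from earlier work. Giving each peer its own piece of the file to forward is the Mutualcast idea of Li, Chou and Zhang [4]. Merging the helping peers into one node in a cut argument is used in [7].

Section II gives the model. Section III proves the three-level theorem. Section IV applies it to the WADT. Section V works out small cases, and Section VI concludes.

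## II. Setup and Problem Definition

A server, node $0$, has upload bandwidth $S>0$ and a file of size 1, identified with the interval $[0,1)$. Peer $i\in\{1,\dots,N\}$ has upload bandwidth $u_i\ge0$ and weight $w_i\ge0$. Write $U=S+\sum_i u_i$. Every download bandwidth is at least $U$, so download constraints never bind. Any node can send to any peer. Data is infinitely divisible and can be forwarded as it arrives.

A *schedule* specifies piecewise constant transmission rates that respect the upload bandwidths, together with the content of each transmission. A node may send any function of what it holds. If peer $i$ can recover the file at time $T_i$, the WADT is $\sum_i w_iT_i$.

Only one property of general schedules is used, namely the cut-set bound of network information flow [11].

**Cut condition.** If a set $X$ of peers contains a peer that can recover the file at time $T$, then at least one unit of data enters $X$ from outside during $[0,T]$.

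This holds for every code, since everything known in $X$ about the file is computed from the data that entered $X$.

An *order* is a listing of the peers. It is denoted by $v=(v_1,\dots,v_N)$, where $v_k$ is the upload bandwidth of the peer in position $k$. Put
$$V_m=S+v_1+\dots+v_m,$$
so that $V_0=S$ and $V_N=U$. When an order is fixed, peers are named by their positions.

Throughout, a time vector $t$ satisfies $0=t_0\le t_1\le\dots\le t_N$. It is *achievable in the order $v$* if some schedule delivers the file to peer $k$ by time $t_k$ for every $k$.

## III. Hierarchy of Time-Varying Overlay Networks

### A. Network of sub-peers

**Definition 1 (routing schedule).** In a routing schedule, every transmission is an uncoded part of the file that the sender holds, and each peer receives each point of the file once.

**Definition 2 (seed).** A seed is a node that currently holds the whole file. The seeds together form a virtual server in level $0$.

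**Definition 3 (level and sub-peer).** In a routing schedule, a copy of a point of the file has level 1 if it was received from a seed. Otherwise its level is one more than the level of the sender's copy. Sub-peer $(i,l)$ consists of the copies of level $l$ at peer $i$. The number of levels of the schedule is the largest level of any copy.

Every transmission goes from one level to the next, so the network of sub-peers is strictly hierarchical in the sense of [1].

**Theorem 1.** *In the model of Section II, the following are equivalent for every order $v$ and time vector $t$.*

*(a) The vector $t$ is achievable in the order $v$, with arbitrary coding.*

*(b) There are $W_1,\dots,W_N\ge0$ with $W_N=0$ such that*
$$k+W_k+v_k(t_k-t_{k-1})\le V_mt_k+kW_m,\qquad 1\le k\le m\le N. \tag{1}$$

*(c) The vector $t$ is achieved in the order $v$ by a routing schedule with at most three levels.*

*If these conditions hold and $t_k/k$ is nonincreasing in $k$, then two levels suffice.*

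Informally, $W_k$ is the amount of data invested in the peers after position $k$. The investment costs bandwidth once, but those peers can pass it to each earlier peer.

The implication (c)⇒(a) is immediate. Subsection B proves (a)⇒(b), and Subsections C–E prove (b)⇒(c). The cases $(k,m)=(1,1)$ and $m=N$ of (1) give
$$t_k\ge\max(1/S,\;k/U). \tag{2}$$

### B. A bound for all coded schedules

The next lemma gives (a)⇒(b) when $v'=v$. Its general form is used in Section IV.

**Lemma 1.** *Let $t$ be achievable in the order $v$. Let $v'$ be an order with $V'_m\ge V_m$ for all $m$. Then $t$ satisfies condition (b) for the order $v'$.*

*Proof:* Name the peers by their positions in $v$, and let $A_m=\{m+1,\dots,N\}$. Let $I(m,k)$ be the amount that enters $A_m$ from outside during $[0,t_k]$. For $k\le l$, let $Z(l,k)$ be $I(l,k)$ minus the amount that peers $k,\dots,l$ send to $A_l$ during $(t_{k-1},t_k]$. Then $Z(l,k)\ge I(l,k-1)\ge0$.

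Suppose that $k\le l\le m$ and $k\le n\le m$, and that $n>k$ or $l=m$. We claim that
$$k+Z(l,k)+(V_l-V_{k-1})(t_k-t_{k-1})\le V_mt_k+kZ(m,n). \tag{3}$$

Let $M=\{k,\dots,l\}$. Apply the cut condition to $\{j\}\cup A_m$ at time $t_{k-1}$ for each $1\le j<k$, and to $M\cup A_m$ at time $t_k$. In each of these $k$ cuts, the traffic received by $A_m$ is at most $Z(m,n)$:

- In the first $k-1$ cuts it is at most $I(m,k-1)\le Z(m,n)$.
- In the last cut, if $n>k$, it is at most $I(m,k)\le Z(m,n)$.
- In the last cut, if $n=k$, then $l=m$. The cut counts nothing sent by $M$, so the amount is at most $Z(m,k)$.

Hence the cuts count at least $k-kZ(m,n)$ units received by peers $1,\dots,l$, and none of these units is counted twice. The traffic in $Z(l,k)$ is additional, since its receivers lie in $A_l$. All of this traffic is sent by nodes $0,\dots,m$ during $[0,t_k]$, and none of it is sent by $M$ after $t_{k-1}$. Its total is therefore at most $V_mt_k-(V_l-V_{k-1})(t_k-t_{k-1})$. This proves (3).

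We now average (3). Let $\xi$ be uniform on $[0,1)$. For each $n$, let $g\ge n$ be the largest index with $V_g\le V'_n$. If $g=N$, put $\mu_n=N$. Otherwise write $V'_n=(1-\alpha)V_g+\alpha V_{g+1}$ with $0\le\alpha<1$, and put $\mu_n=g+1$ if $\xi<\alpha$ and $\mu_n=g$ if not. The same $\xi$ is used for every $n$, so
$$n\le\mu_n,\qquad \mu_1\le\dots\le\mu_N=N,\qquad \mathbb E\,V_{\mu_n}=V'_n .$$

Define $W_n=\mathbb E\,Z(\mu_n,n)$. Then $W_n\ge0$ and $W_N=0$. For $k\le n$, apply (3) with $l=\mu_k$ and $m=\mu_n$, and take expectations:
$$k+W_k+(V'_k-V_{k-1})(t_k-t_{k-1})\le V'_nt_k+kW_n .$$
Since $V'_k-V_{k-1}\ge V'_k-V'_{k-1}=v'_k$, this gives (1) for $v'$. Q.E.D.

### C. From the inequalities to piece sizes

For the rest of this section, assume (b). Define
$$\theta_k=\min_{1\le j\le k}\frac{t_j}{j},\qquad \tau_k=k\theta_k,\qquad \tau_0=0 .$$
The sequence $\theta_k$ is nonincreasing, $\tau_k\le t_k$, and $\tau_1=t_1\ge1/S$. The sequence $\tau_k$ is nondecreasing, because $\tau_k=\min(t_k,k\theta_{k-1})$ for $k\ge2$.

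Call $k$ *late* if $\tau_k<t_k$. A late index satisfies $k\ge2$ and
$$\theta_k=\theta_{k-1}=\tau_k-\tau_{k-1}.$$
Put $e_k=\theta_k$ if $k$ is late, and $e_k=t_k-t_{k-1}$ otherwise.

**Lemma 2.** *There are $W_1,\dots,W_N\ge0$ with $W_N=0$ such that*
$$k+W_k+v_ke_k\le k(V_m\theta_k+W_m),\qquad 1\le k\le m\le N. \tag{4}$$

*Proof:* Start with a solution of (1). If $k$ is not late, then (4) is the same as (1). Treat the late indices in increasing order. At a late index $k$, replace $W_k$ by
$$\min\{W_k,\;\max(0,\,W_{k-1}-v_k\theta_k)\}.$$

Inequalities whose first index exceeds $k$ do not involve $W_k$. If $W_k$ has changed, then for $j<k$ we have $V_k\theta_j+W_k\ge V_{k-1}\theta_j+W_{k-1}$, since $\theta_j\ge\theta_k$. So the case $(j,k)$ of (4) follows from the case $(j,k-1)$.

It remains to prove the cases $(k,m)$. Put $X=V_m\theta_k+W_m-1$, and recall that $\theta_k=\theta_{k-1}$. The case $(k-1,m)$ gives $(k-1)X\ge W_{k-1}$, so $X\ge0$. The case $(k-1,k-1)$ gives $V_{k-1}\theta_k+W_{k-1}\ge1$, so $X\ge v_k\theta_k-W_{k-1}$. Therefore
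$$kX\ge\max(W_{k-1},\,v_k\theta_k)\ge W_k+v_k\theta_k,$$
as required. Q.E.D.

**Lemma 3.** *There are numbers $a_i\ge v_i\theta_{i-1}$, $2\le i\le N$, such that for every $k$,*
$$k+v_ke_k+\sum_{i>k}a_i\le V_k\tau_k+k\sum_{i>k}\min(v_i\theta_k,a_i). \tag{5}$$

*Proof:* Take $W$ from Lemma 2. For $k=N-1,\dots,1$ in turn, increase $W_k$ until (4) is tight for some $m>k$. This preserves all the inequalities, and it does not affect those already made tight. Define
$$\ell_k(x)=1+\frac{W_k+v_ke_k}{k}-\theta_kx .$$
Then (4) says that $\ell_k(V_j)\le W_j$ for $j\ge k$.

The same bound holds for $1\le j<k$, by downward induction on $j$. Choose $m>j$ with $\ell_j(V_m)=W_m$. By induction, $\ell_k(V_m)\le\ell_j(V_m)$. The function $\ell_j-\ell_k$ is nonincreasing, so $\ell_k(V_j)\le\ell_j(V_j)\le W_j$.

Thus $\phi=\max(0,\ell_1,\dots,\ell_N)$ is convex and nonincreasing, with $\phi(V_j)\le W_j$ for $1\le j\le N$ and $\phi(V_N)=0$. Put $a_i=\phi(V_{i-1})-\phi(V_i)$. Then $\sum_{i>k}a_i=\phi(V_k)\le W_k$.

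By convexity, $a_i/v_i$ is nonincreasing over the indices with $v_i>0$. Also $a_i=0$ when $v_i=0$. So for each $k$ there is an $m\ge k$ such that $\min(v_i\theta_k,a_i)$ equals $v_i\theta_k$ for $k<i\le m$ and equals $a_i$ for $i>m$. Hence
$$\sum_{i>k}\min(v_i\theta_k,a_i)=(V_m-V_k)\theta_k+\phi(V_m)\ge(V_m-V_k)\theta_k+\ell_k(V_m)=\ell_k(V_k).$$
Multiplying by $k$ and using $\sum_{i>k}a_i\le W_k$ gives (5).

Finally, raise $a_i$ to $v_i\theta_{i-1}$ wherever it is smaller. For $k<i$ we have $\theta_k\ge\theta_{i-1}$, so the right side of (5) grows by $k$ times as much as the left side. Q.E.D.

### D. A two-level plan

Split the file into intervals $P_1,\dots,P_N$ of lengths $x_1,\dots,x_N$. A *plan* has three kinds of traffic.

- *Pieces.* During $[0,\tau_1]$, the server sends $P_i$ to peer $i$, from left to right, at rate $x_i/\tau_1$. This is possible because $S\tau_1\ge1$.
- *Relaying.* For $j\ne i$, peer $i$ sends the first $y_{ij}\le x_i$ units of $P_i$ to peer $j$ by time $\min(\tau_i,\tau_j)$.
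- *Tasks.* Let $D_j$ be the part of the file that peer $j$ does not receive in these two ways. Task $j$ is to deliver $D_j$ by time $\tau_j$. Tasks are assigned to a *pool*, which contains the server and, from time $\tau_i$ on, peer $i$.

Up to time $\tau_k$, the capacity of the pool for tasks is
$$Q_k=S\tau_k-1+\sum_{i<k}v_i(\tau_k-\tau_i)\ge0 .$$
Define the *deficit* $\delta_k=\sum_{j\le k}|D_j|-Q_k$.

**Lemma 4.** *There is a plan whose relaying is feasible and which has the following properties.*

*(i) If $\delta_k>0$, then $k-1$ is late, $k$ is not late, and $\delta_k\le v_k(t_{k-1}-\tau_{k-1})$.*

*(ii) If $p<N$ is late, then $y_{p,p+1}+\sum_{i>p}y_{ip}\ge1-V_{p-1}\theta_p$.*

*Proof:* We first choose the pieces. Put $c_1(1)=\infty$ and $c_i(N+1)=0$. For the other pairs with $1\le i,k\le N$, put
$$c_i(k)=\begin{cases}\min(a_i,v_i\theta_k),&k<i,\\ v_i\theta_{i-1},&k=i,\\ v_i\tau_i/(k-1),&k>i.\end{cases}$$
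Each $c_i(k)$ is nonincreasing in $k$, because $a_i\ge v_i\theta_{i-1}$. Let $\kappa$ be the largest $k$ with $\sum_ic_i(k)\ge1$, so that $1\le\kappa\le N$. Choose
$$c_i(\kappa+1)\le x_i\le c_i(\kappa),\qquad\sum_ix_i=1 .$$

Next we choose the relaying. The total amount $Y_i(k)$ that peer $i$ relays to peers $1,\dots,k$ is defined by $Y_i(0)=0$ and
$$Y_i(k)=\begin{cases}\min(v_i\tau_k,\,kx_i),&k<i,\\ Y_i(i-1),&k=i,\\ \min(v_i\tau_i,\,(k-1)x_i),&k>i.\end{cases}$$
Put $y_{ij}=Y_i(j)-Y_i(j-1)\ge0$. The sequence $\min(v_i\tau_k,kx_i)=k\min(v_i\theta_k,x_i)$ has increments at most $x_i$, because $\theta_k$ is nonincreasing. This gives $y_{ij}\le x_i$ for $j\le i+1$, and the same bound is clear for $j>i+1$.

Since $Y_i(k)\le v_i\min(\tau_i,\tau_k)$, peer $i$ meets all its relaying deadlines by assigning the amounts $y_{ij}$ to the intervals $(\tau_{k-1},\tau_k]$ in increasing order of $j$. Within each interval it sends the assigned amounts at constant rates, from left to right. In the first interval each such rate is at most $x_i/\tau_1$, so nothing is sent before it arrives. Afterwards peer $i$ holds all of $P_i$. The relaying is therefore feasible.

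To prove (i), first let $k\le\kappa$. Then $x_i\le c_i(k)$, so every peer $i$ relays all of $P_i$ to every other peer $j\le k$. Thus $D_1,\dots,D_k$ are empty and $\delta_k\le0$.

Now let $k>\kappa$. Then $x_i\ge c_i(k)$, which gives
$$Y_i(k)=v_i\tau_i\ \ (i<k),\qquad Y_k(k)=v_k\tau_{k-1},\qquad Y_i(k)\ge k\min(v_i\theta_k,a_i)\ \ (i>k).$$
Also $x_i\le c_i(\kappa)\le a_i$ for $i>k$. Substituting these into
$$\sum_{j\le k}|D_j|=k-1+\sum_{i>k}x_i-\sum_iY_i(k)$$
and using (5), we obtain
$$\delta_k\le v_k(\tau_k-\tau_{k-1}-e_k).$$
The right side is $0$ if $k$ is late, and it is $v_k(t_{k-1}-\tau_{k-1})$ otherwise. This proves (i).

To prove (ii), write $\theta=\theta_p=\theta_{p-1}$. By the definition of $Y_i$, the left side of (ii) equals $\sum_{i\ge p}\min(v_i\theta,x_i)$.

If $p\le\kappa$, then $x_i\le c_i(p)\le v_i\theta$ for all $i$. The sum is then $1-\sum_{i<p}x_i\ge1-V_{p-1}\theta$.

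If $p>\kappa$, then $x_i\ge c_i(p)=\min(a_i,v_i\theta)$ for $i\ge p$. Dividing the case $k=p-1$ of (5) by $p-1$ gives $\sum_{i\ge p}\min(v_i\theta,a_i)\ge1-V_{p-1}\theta$, and (ii) follows. Q.E.D.

### E. The third level

A positive deficit at $q$ is removed by letting peer $q$ forward some extra data to peer $q-1$.

*Proof of Theorem 1:* It remains to prove (b)⇒(c) and the last assertion. Start from the plan of Lemma 4. We repair the positive deficits in increasing order of their index. No repair will increase any deficit, so property (i) remains valid.

Let $q$ be the first index with $\delta_q>0$, and let $p=q-1$. Then $p$ is late and $q$ is not. Hence $p\ge2$, $t_p\le t_q=\tau_q$, and the pairs $\{p,q\}$ of different repairs are disjoint. As will be seen below, a repair alters only relaying sent to or by a member of its own pair. So earlier repairs have not altered the amounts in (ii), and
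$$|D_p|+|D_q\cap P_p|\le\Big(1-x_p-\sum_{i>p}y_{ip}\Big)+(x_p-y_{pq})\le V_{p-1}\theta_p=Q_p-Q_{p-1}.$$
Since $\delta_{p-1}\le0$ and $Q_q\ge Q_p$, it follows that
$$\delta_q\le|D_p|+|D_q|-(Q_p-Q_{p-1})\le|D_q\setminus P_p| .$$

Choose a finite union of intervals $F\subseteq D_q\setminus P_p$ with $|F|=\delta_q$. The set $F$ is disjoint from $P_p$ and $P_q$. In the current plan, peer $p$ therefore receives $F$ by time $\tau_p$, through task $p$ or from relaying peers other than $q$. Make three changes.

1. Redirect these deliveries of $F$ from $p$ to $q$, and remove $F$ from $D_q$. Redirected relaying keeps its timing. Task $p$ keeps its content and deadline, although part of it may now go to $q$.
2. Let $q$ send $F$ to $p$ during $(\tau_p,\tau_p+|F|/v_q]$. By (i), $v_q>0$ and this interval ends by time $t_p$.
3. Cancel the relaying of $q$ during that interval, and add the cancelled data to the tasks of its receivers. This data has total size at most $|F|$. Its receivers all come after $q$, since the relaying of $q$ to earlier peers ends by $\tau_p$.

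The deficits before $q$ are unchanged, $\delta_q$ becomes exactly $0$, and the later deficits do not increase.

After all repairs, every deficit is at most $0$. Let the pool work at full capacity on the tasks in increasing order of index. Then task $k$ is complete by time $\tau_k$.

We check, by induction over the intervals $(\tau_{k-1},\tau_k]$, that the members of the pool hold what they send. A peer $i$ that is not the first member of a repaired pair holds the whole file at time $\tau_i\le t_i$. The first member $p$ of a repaired pair holds everything except $F$ at time $\tau_p$, and it holds the whole file by time $t_p\le\tau_q$.

For such a pair, $\delta_q=0$ means that the pool works only on tasks $1,\dots,q$ until time $\tau_q$. Tasks $1,\dots,p$ are complete by $\tau_p$. So during $(\tau_p,\tau_q]$, peer $p$ sends only parts of $D_q$, which is now disjoint from $F$. The schedule is therefore feasible, and it meets every deadline.

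Finally we count levels. Pieces and data sent by seeds arrive in level 1. Relayed pieces arrive in level at most 2. Every other transmission is between the two members of a repaired pair. It carries data that the sender received in one of the ways just listed, so it arrives in level at most 3. If $t_k/k$ is nonincreasing, then no index is late, no repair is made, and two levels suffice. Q.E.D.

**Corollary 1.** *Whether $t$ is achievable in the order $v$ can be decided with $O(N^2)$ arithmetic operations.*

*Proof:* Check that $St_1\ge1$, and put $W_1=0$. For $m=2,\dots,N$, let $W_m$ be the least nonnegative number satisfying (1) for all $k\le m$. By induction, every nonnegative solution of (1) is at least this one in each coordinate. So (b) holds exactly when the check succeeds and $W_N=0$. Q.E.D.

## IV. Optimizing and Approximating Weighted Average Download Time

By Theorem 1, the best WADT for a given order is the value of the linear program
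$$\begin{aligned}\text{Minimize}\quad&\sum_{k=1}^N w_{(k)}t_k\\ \text{Subject to}\quad&\text{(1)},\quad 0\le t_1\le\dots\le t_N,\quad W\ge0,\quad W_N=0,\end{aligned}\tag{6}$$
where $w_{(k)}$ is the weight of the peer in position $k$. The program has $2N$ variables, and Section III turns its solution into a routing schedule in polynomial time. What remains is to choose among the $N!$ orders.

### A. The optimal order

**Theorem 2.** *In the model of Section II, let $t$ be achievable in the order $v$. Then $t$ is achievable in every order $v'$ with $V'_m\ge V_m$ for all $m$. In particular, it is achievable in the order of decreasing upload bandwidth.*

*Proof:* Lemma 1 gives condition (b) for $v'$, and Theorem 1 gives a schedule. The order of decreasing upload bandwidth maximizes every $V'_m$. Q.E.D.

**Corollary 2.** *Suppose the peers can be indexed so that $u_1\ge\dots\ge u_N$ and $w_1\ge\dots\ge w_N$, as is the case for equal weights. Then program (6) for this order gives the minimum WADT over all orders and all coded schedules.*

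*Proof:* Let a schedule have download times $T_i$, and let $t$ be these times in increasing order. The rearrangement inequality gives $\sum_iw_iT_i\ge\sum_kw_kt_k$. By Theorems 1 and 2, the vector $t$ is feasible in (6) for the stated order. Conversely, Theorem 1 achieves the value of (6). Q.E.D.

### B. Arbitrary weights

When weights and bandwidths are ordered differently, two further lemmas limit the effect of the order.

**Lemma 5.** *The vector $t_k=\max(1/S,(k+1)/U)$ is achievable in every order.*

*Proof:* If $U=S$, take $W=0$ in (1). Otherwise take $W_1=0$ and $W_m=(U-V_m)/(U-S)$ for $m\ge2$. The cases $k=1$ follow from $St_1\ge1$.

For $k\ge2$, the right side of (1) is affine in $V_m$, so it suffices to check $m=N$ and $m=k$. Since $t_k-t_{k-1}\le1/U$, the left side is at most $k+1\le Ut_k$. This settles $m=N$. The case $m=k$ follows from
$$V_kt_{k-1}+(k-1)\frac{U-V_k}{U-S}\ge k .$$
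This last inequality is affine in $V_k$, and it holds at $V_k=S$ and at $V_k=U$. Q.E.D.

**Lemma 6.** *Let $t$ be achievable in the order $v$, and let $v'$ agree with $v$ in the first $j\ge1$ positions. Put $t'_k=t_k$ for $k\le j$ and $t'_k=t_j+(k-j)/U$ for $k>j$. Then $t'$ is achievable in the order $v'$.*

*Proof:* Take a solution $W$ of (1). As in Lemma 3, increase $W_{N-1},\dots,W_1$ until each $k<N$ has a tight inequality with some $m>k$. Put
$$\lambda_k(x)=1+\frac{W_k+v_k(t_k-t_{k-1})-xt_k}{k},$$
so that (1) reads $\lambda_k(V_m)\le W_m$. By (2), each $\lambda_k$ has slope at most $-1/U$. For the tight index $m$, we get $W_k\ge\lambda_k(V_k)\ge W_m+(V_m-V_k)/U$. Downward induction gives $W_k\ge1-V_k/U$.

Let $\psi(x)=\max\{1-x/U,\lambda_1(x),\dots,\lambda_j(x)\}$. Then $\psi(U)=0$, $\psi(V_j)\le W_j$, and all slopes of $\psi$ are at most $-1/U$. Put $W'_m=W_m$ for $m\le j$ and $W'_m=\psi(V'_m)$ for $m>j$.

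The inequalities (1) for $(v',t',W')$ with $k\le j$ hold by construction. For $j<k\le m$, we have $W'_k+v'_k/U\le\psi(V'_{k-1})\le W_j$. Hence
$$k+W'_k+\frac{v'_k}{U}-V'_mt'_k\le j\lambda_j(V'_m)+(k-j)\Big(1-\frac{V'_m}{U}\Big)\le kW'_m .$$
Theorem 1 now applies. Q.E.D.

**Theorem 3.** *In the model of Section II, let the weights be arbitrary nonnegative numbers.*

*(a) Program (6) for the order of decreasing weight is within a factor $1+S/U$ of the minimum WADT.*

*(b) For $0<\varepsilon\le1$, a routing schedule with at most three levels and WADT at most $1+\varepsilon$ times the minimum can be found by solving $N^{O(1/\varepsilon^2)}$ instances of (6).*

*Proof:* Each coordinate of the vector in Lemma 5 is at most $1+S/U$ times the lower bound (2). Part (a) follows from the rearrangement inequality.

For (b), we may assume $S/U>\varepsilon$, since otherwise (a) applies. Put $L=\lceil1/\varepsilon^2\rceil$. Solve (6) for every order that begins with an arbitrary list of at most $L$ peers and continues by decreasing weight, and keep the best solution.

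To bound its value, let $t$ be an optimal time vector, in an optimal order $v$. Let $j$ be the largest index in $\{0,\dots,\min(L,N)\}$ with $t_j\le1/S+j/U$. Apply Lemma 6 if $j\ge1$, and Lemma 5 if $j=0$. This gives a vector $t'$ with
$$t'_k=t_k\ \ (k\le j),\qquad t'_k\le1/S+k/U\ \ (k>j),$$
which is achievable in every order that agrees with $v$ in the first $j$ positions.

For $j<k\le\min(L,N)$, the choice of $j$ gives $t'_k\le t_k$. For $k>L$, we have $1/S<1/(\varepsilon U)\le\varepsilon k/U$, so (2) gives $t'_k\le(1+\varepsilon)t_k$. Sorting the peers after position $j$ by decreasing weight does not increase the weighted sum of $t'$, and it produces one of the orders examined. Q.E.D.

## V. Results for Small Networks

For $N=3$, setting $W_1=0$ and eliminating $W_2$ from (1) shows that a time vector is achievable exactly when
$$St_1\ge1,\qquad (V_1+v_3/2)\,t_2+v_2t_1\ge2,\qquad V_2t_3+v_3t_2\ge3 .$$

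Take $S=2$ and $u_1=u_2=u_3=1$. The smallest sum of download times for a static network is $9/5$ [2]. Over all schedules,
$$t_1+t_2+t_3=t_1+\tfrac34t_2+\tfrac14(t_2+4t_3)\ge\tfrac{13}{8},$$
with equality at $t=(1/2,1/2,5/8)$.

Pieces of sizes $3/8$, $3/8$ and $1/4$ achieve this vector. By time $1/2$, peer 3 relays its piece to both other peers. Peers 1 and 2 exchange their pieces, and each sends $1/8$ to peer 3. The three seeds then deliver the half that peer 3 lacks, at total rate 4.

One level cannot achieve this vector. In a one-level schedule no peer uploads before time $1/2$, and the server sends only one unit by then.

The condition on the weights in Corollary 2 cannot be dropped. Take $S=1$ and two peers. The fast peer has bandwidth $1/2$ and weight 1, and the slow peer has bandwidth 0 and weight $w\ge1$. By (1), the best value is $1+4w/3$ with the fast peer first and $w+3/2$ with the slow peer first. So decreasing bandwidth is the wrong order for $w>3/2$, and decreasing weight is the wrong order for $1<w<3/2$.

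## VI. Conclusions

This paper determines the achievable download times for one file when constant upload bandwidths are the only bottleneck. With time-varying rates, and with finished peers counted as part of the server, a strictly hierarchical network with three levels and no coding matches every coded schedule. The order of decreasing upload bandwidth achieves every sorted time vector that any order achieves. The minimum WADT is therefore the value of one linear program with $2N$ variables when the weights are ordered like the bandwidths. For arbitrary weights it has a polynomial-time approximation scheme.

Three questions are not settled here: whether two levels always suffice, whether the exact optimum for arbitrary weights can be found in polynomial time, and how the results change when download bandwidths bind.
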